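# Actor-only and Actor-Critic Algorithms Cannot Replace a Model: Memory Thresholds for Regular and Safe Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-only reinforcement learning (RL) algorithms store a policy parameter, actor-critic algorithms add value tables, and model-based algorithms store transition statistics. We determine which of these is needed to search a soft-max policy class efficiently along one trajectory of an average-reward Markov decision process (MDP) with $S$ states.

We exhibit well-covered MDPs, with mixing time and policy dimension $O(\log S)$, on which every algorithm with $M\ll S^2$ bits of memory needs $\tilde\Omega(S^2/(M\epsilon^2))$ transitions to come within $\epsilon\le 1/S$ of the best policy in the class. A model-based algorithm needs only $\tilde O(\epsilon^{-2})$. At $S=1/\epsilon$, actor-only algorithms therefore need $\tilde\Omega(\epsilon^{-4})$ transitions, and algorithms with tabular critics need $\tilde\Omega(\epsilon^{-3})$.

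If the class contains an optimal policy, the memory required for the rate $\tilde O(\epsilon^{-2})$ falls from $\tilde\Theta(S^2)$ to $\tilde\Theta(S)$ at high accuracy. A single safety constraint raises it to $\tilde\Theta(S^2)$ again. The lower bounds are unconditional, and the upper bounds use deterministic update times.

## 1 Introduction

An RL agent improves its decisions from observed transitions of an unknown MDP, and RL algorithms are commonly classified by what they retain from those transitions. An actor-only method keeps a policy. An actor-critic method also keeps value estimates (Konda & Tsitsiklis, 2000). A model-based method keeps an estimate of the transition law.

The paper *Actor-only and Safe-Actor-only REINFORCE Algorithms with Deterministic Update Times*, cited below as [AOA], argues for the first design. It optimizes linear soft-max policies in regular and constrained average-reward MDPs without a critic, and compares its stationarity rates favorably with those of actor-critic methods. Comparing upper bounds leaves the underlying question open. Does an algorithm lose anything by discarding the critic, or the model? Does safety change the answer?

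We study these questions for the goal of finding the best policy in the class. Following Strehl et al. (2006), we distinguish algorithms by their memory. With two actions and $d$ policy parameters, an actor takes $\tilde O(d)$ bits, a tabular critic $\tilde O(S)$ bits, and a model $\tilde O(S^2)$ bits. Our contributions are as follows.

- **A model is necessary.** Any $M$-bit algorithm can be forced to use $\tilde\Omega(S^2/M)$ times as many transitions as a general-purpose model-based algorithm (Theorems 1 and 3). To our knowledge, this is the first sample-complexity separation between model-free and model-based RL under the memory definition. It covers every update rule and every exploration scheme.
- **Under realizability, a critic is necessary and sufficient.** If the class contains an optimal policy, $\tilde O(S)$ bits attain the model-based rate at high accuracy (Theorem 2). Actor-only algorithms still lose a factor $\tilde\Omega(S)$.
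- **Safety removes this saving.** With one constraint, a model is necessary even if the class contains both an optimal safe policy and a policy with a constant safety margin.

## 2 Related Work

**Model-free and model-based RL:** For unrestricted tabular policies, model-free methods attain or approach the best model-based guarantees (Jin et al., 2018; Zhang et al., 2020). Average-reward results include Zhang & Xie (2023) and Lee et al. (2026). The closest separation is that of Sun et al. (2019). It is exponential, but it lets the model-free learner see states only through a class of value functions, whereas our learner sees the state. Tu & Recht (2019) compare particular algorithms in linear-quadratic control. Cheikhi & Russo (2023) compare Monte Carlo and temporal-difference estimators.

**Search over a policy class:** Agnostic policy search can be hard for all algorithms when the state space is very large (Jia et al., 2023). Our instances are easy given enough memory. Upper bounds under coverage appear in Yin et al. (2021) and Liao et al. (2022). Efficient evaluation of *one* policy uses only two tables, a value function and a density ratio (Kallus & Uehara, 2022). Our quadratic threshold arises from comparing many policies.

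**Learning with bounded memory:** Memory lower bounds are known for finding a biased coordinate (Shamir, 2014) and for learning parities (Raz, 2016; Garg et al., 2021). Dagan & Shamir (2018) prove a trade-off between samples and memory for weak, pairwise uncorrelated alternatives. Lemma 5 is a version of their trade-off, which we prove in the parameter range we need. The new ingredient of our lower bound is an MDP in which $S$ states carry $\tilde\Omega(S^2)$ such alternatives, each being the value of one policy.

## 3 Background

**Regular RL:** The MDP has a state set $\mathcal S$ of size $S$, actions $\{-1,+1\}$, an unknown kernel $P$, and a known reward $r(s,a)\in[0,1]$. A stationary policy $\pi$ has state kernel $P_\pi$, stationary law $d_\pi$, occupancy $x_\pi(s,a)=d_\pi(s)\pi(a|s)$, and average reward $J(\pi)=x_\pi r$. We write $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$.

A known map $\kappa:\mathcal S\to\{1,\dots,d\}$ gives the features $\phi(s,a)=\mathbf 1\{a=+1\}e_{\kappa(s)}$. The resulting linear soft-max policies and their limits are
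$$\pi_p(+1|s)=p_{\kappa(s)},\qquad p\in[0,1]^d.$$
We call $p$ an *actor*. It is an *$\epsilon$-solution* if $J(p)\ge\max_{p'}J(p')-\epsilon$.

**Constrained RL:** A known cost $g(s,a)\in[0,1]$ defines $G(\pi)=x_\pi g$. We are given a threshold $\nu$ that some actor meets. Now $p$ is an $\epsilon$-solution if
$$G(p)\le\nu+\epsilon,\qquad J(p)\ge\max\{J(p'):G(p')\le\nu\}-\epsilon.$$
The regular problem is the case $g=0$, $\nu=0$. A problem is *realizable* if some actor in $\{0,1\}^d$ is optimal among all feasible stationary policies.

**Definition 1.** *An $M$-bit learner holds a word $W_t\in\{0,1\}^M$ and follows one trajectory for $n$ steps. It chooses $a_t$ from $(t,W_t,s_t)$, chooses $W_{t+1}$ from $(t,W_t,s_t,a_t,s_{t+1})$, and chooses its output from $W_n$. These maps are arbitrary, may be randomized, and may depend on all known quantities.*

The algorithms of [AOA], run with logarithmically many bits per number, are $\tilde O(d)$-bit learners. Their second simulation supplies only a one-step reward and cost, which are known here.

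The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the problem parameters.

## 4 Proposed Algorithms

We assume uniform mixing and a concentrability condition in the style of Munos (2003). The constants in both are known to the learner.

**Assumption 1.** *There is an integer $\tau$ such that $d_{TV}(P_\pi^\tau(s,\cdot),P_\pi^\tau(s',\cdot))\le1/2$ for all stationary $\pi$ and all $s,s'$.*

**Assumption 2.** *The stationary law $\rho$ of the uniform policy satisfies $\rho(s)\ge\rho_{\min}>0$. Also, $\rho P_p^k\le C\rho$ entrywise for every actor $p$ and every $k\ge0$.*

Fix $\epsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$. Put
$$L=1+\tau\Big\lceil\log_2\frac{200\tau}{\epsilon\rho_{\min}}\Big\rceil,\qquad \Lambda=c_0\,d\ln\frac{LS}{\epsilon\delta}.$$
All run lengths and batch sizes are rounded up to multiples of $L$. Both algorithms use two routines.

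- **Pilot** runs the uniform policy for $L$ steps and then for $c_0L\Lambda/\rho_{\min}$ more. It returns the empirical state law $\mu$ of the second part.
- **Batch$(m)$** runs the uniform policy for $L+16m$ steps. Its empirical kernel $\hat P$ uses the first $N(s)=\lceil m\mu(s)\rceil$ transitions from each pair $(s,a)$. If a quota is missed, the algorithm's output is arbitrary.

Every update time is thus fixed in advance.

### 4.1 Model-Based Algorithm for Regular and Constrained RL

**Algorithm 1**

1. Run Pilot. Set $m=c_0\Lambda(C\epsilon^{-2}+C^2L^2/\rho_{\min})$.
2. For $k=1,\dots,L$, run Batch$(m)$ and store its kernel $\hat P_k$.
3. For each $p$ on the grid of spacing $1/\lceil12\tau/\epsilon\rceil$, compute $\hat J(p)=\mu\hat P_{1,p}\cdots\hat P_{L,p}\,r_p$. Compute $\hat G(p)$ in the same way.
4. Return a grid point maximizing $\hat J$ subject to $\hat G\le\nu+\epsilon/2$.

Step 3 applies the finite-horizon tabular estimator of Yin & Wang (2020) to the reward at time $L$.

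### 4.2 Actor-Critic Algorithm for Realizable Regular RL

Let $\eta=2^{-d}/(4\tau)$ and $R=\lceil2\tau/\eta\rceil$. Replace $\epsilon$ by $\min\{\epsilon,\eta\}$ throughout, and set
$$m_1=\frac{c_0\Lambda}{\rho_{\min}}\Big(\frac{R^2}{\eta^2}+L\Big),\qquad m_2=m_1+\frac{c_0C\tau\Lambda}{\epsilon^2},\qquad \ell=\frac{c_0L\Lambda}{2^d\epsilon^2}.$$

**Algorithm 2**

1. Run Pilot and set $V_0=0$.
2. For $k=0,\dots,R-1$, run Batch$(m_1)$. Set $V_{k+1}(s)=\max_a(r+\hat PV_k)(s,a)$, rounded to the nearest multiple of $\eta$.
3. Form the critic $h=R^{-1}\sum_{k<R}V_k$.
4. Run Batch$(m_2)$ and store $\hat A(s,a)=r(s,a)+\hat Ph(s,a)-h(s)$.
5. Run each $p\in\{0,1\}^d$ for $L+\ell$ steps. Return the one with the largest average of $\hat A(s_t,a_t)$ over its last $\ell$ steps.

The products $\hat PV_k$ and $\hat Ph$ are accumulated as running sums, so no kernel is stored. Step 2 is phased value iteration (Kearns & Singh, 1999). Steps 4 and 5 use the critic as a control variate, as in Henderson & Glynn (2002) and Sidford et al. (2018).

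## 5 Finite Time Analysis

The proofs for this section are in Appendix A.1. Write $\xi=\epsilon\rho_{\min}/(200\tau)$.

**Lemma 1.** *Let $0\le f(s,a)\le B$ and $F=x_\pi f$. Run $\pi$ from any state for $L+\ell$ steps, where $L$ divides $\ell$, and put $z=BL\Lambda/\ell$. With probability at least $1-2Le^{-\Lambda}$, the average of $f$ over the last $\ell$ steps differs from $F$ by at most*
$$B\xi+\sqrt{2z(F+B\xi)}+z.$$

**Lemma 2.** *In either algorithm, with probability at least $1-\delta/2$, we have $\rho/2\le\mu\le2\rho$ and every batch meets its quotas.*

### 5.1 Finite Time Analysis of Algorithm 1

**Lemma 3.** *Condition on a pilot with $\rho/2\le\mu\le2\rho$. For a fixed actor $p$ and $f:\mathcal S\to[0,1]$, with probability at least $1-2(LS+1)e^{-\Lambda}$,*
$$\big|\mu\hat P_{1,p}\cdots\hat P_{L,p}f-\mu P_p^Lf\big|\le\sqrt{24C\Lambda/m}+6C\Lambda/m.$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-solution of the regular or constrained problem with probability at least $1-\delta$. It uses*
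$$n=\tilde O\Big(\frac{Cd\tau}{\epsilon^2}+\frac{C^2d\tau^3}{\rho_{\min}}\Big)$$
*transitions and $\tilde O(\min\{\tau S^2,n\})$ bits.*

### 5.2 Finite Time Analysis of Algorithm 2

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 returns an $\epsilon$-solution of any realizable regular problem with probability at least $1-\delta$. It uses $\tilde O(Cd\tau\epsilon^{-2}+n_0)$ transitions, where $n_0=C\cdot\mathrm{poly}(2^d,\tau,1/\rho_{\min})$, and $\tilde O(dS)$ bits.*

**Remark 1.** Under realizability, all good actors are nearly greedy for the same critic. One table then removes most of the variance from all of their evaluations. In the next section, different actors have orthogonal value functions, and no such table exists.

## 6 Memory Lower Bounds

The proofs for this section are in Appendix A.2.

### 6.1 The Hard MDPs

Fix integers $H\ge4$, $\tau\ge2$ and $D\in\{H,2H\}$, and a bias $0<\beta\le1/2$. For a *mask* $u\in\{0,1\}^D$ and $v\in\{\pm1\}^D$, let $\chi_v(u)=\prod_tv_t^{u_t}$. Split $u=(u',u'')$ after its first $H$ coordinates.

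The MDP $\mathcal M_v$ has the layers below. A state consists of its layer, a sign $\sigma$, and the indicated part of a mask.

1. **Layers $1,\dots,H$** carry $u'$. In layer $t$, action $a$ replaces $\sigma$ by $\sigma a^{u_t}$.
2. **The bridge** carries $u'$ and ignores the action. It draws a uniform $u''$ and a sign $y$ with mean $\beta\chi_v(u',u'')$. It then replaces $\sigma$ by $\sigma y$ and forgets $u'$.
3. **Layers $H+1,\dots,D$** carry $u''$ and act like the first $H$ layers. They are absent if $D=H$.
4. **The gate** carries no mask. Action $+1$ keeps $\sigma$, and action $-1$ sets $\sigma=-1$.
5. **The terminal layer** carries no mask and keeps $\sigma$.

The process starts in layer 1 with uniform $u'$ and $\sigma=+1$. At each step it restarts from this law with probability $1/\tau$. Otherwise it advances one layer, or stays in the terminal layer. We delete the unreachable states, which are those up to and including the bridge that have $\sigma=-1$ although all mask bits used so far are zero.

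The reward is 1 in the terminal state with $\sigma=+1$ and 0 elsewhere. Set $d=D+1$, with $\kappa=t$ in layer $t$ and $\kappa=d$ in the bridge, gate and terminal layers. Only the bridge transitions depend on $v$.

Let $q=(1-1/\tau)^{D+2}$. For the constrained problem, take $g=r$ and $\nu=q(1+\beta)/2$.

**Lemma 4.** *The MDP $\mathcal M_v$ has $H2^H\le S\le8H2^H$ states. It satisfies Assumptions 1 and 2 with $C=8$ and $\rho_{\min}=q/(8\tau2^H)$. With $p_t(+1)=p_t$ and $p_t(-1)=1-p_t$,*
$$J(p)=\frac{q\,p_d}{2}\Big(1+\beta\prod_{t=1}^Dp_t(v_t)\Big).\tag{1}$$
*The constrained problem is realizable and has an actor with $G\le\nu-q/2$. The regular problem is realizable when $D=H$.*

### 6.2 The Trade-off Between Memory and Samples

**Lemma 5.** *Let $K=2^D\ge16$ and $\Gamma=\ln(K/\beta)$, and suppose $\beta\sqrt K\,\Gamma\le1/400$. Draw $v$ uniformly. A streaming algorithm with $M\le K$ bits reads $T$ independent pairs $(u,y)$, where $u$ is a uniform mask and the sign $y$ has mean $\beta\chi_v(u)$. If it outputs $v$ with probability at least $1/2$, then*
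$$T\ge\frac{K}{6400\,M\beta^2\,\Gamma}.$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le cq/(H2^H)$, $\beta=5\epsilon/q$ and $M'=M+\lceil\log_2S\rceil\le2^D$. Suppose an $M$-bit learner returns an $\epsilon$-solution on every $\mathcal M_v$ with probability at least $2/3$, for either the regular or the constrained problem. Then*
$$n\ \ge\ \frac{c\,\tau q^2\,2^D}{M'\,\epsilon^2\ln(1/\epsilon)}.\tag{2}$$
*Here $2^D=\tilde\Theta(S^2)$ if $D=2H$, and $2^D=\tilde\Theta(S)$ if $D=H$.*

**Proof sketch of Theorem 3:** A state holds only $H$ mask bits, but a bridge transition involves all $D$. The actions before the bridge select a parity of $u'$, and those after it select a parity of $u''$. Each deterministic actor thus measures its own Fourier coefficient of the bridge matrix. By (1), a good actor reveals $v$. Whatever the learner does, each crossing supplies just one sample of the kind in Lemma 5.

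Let $\mathcal C(S)$ be the class of problems with at most $S$ states, $d,\tau\le2\log_2S$, $C=8$ and $\rho_{\min}=1/(80S)$.

**Corollary 1.** *Let $S$ exceed an absolute constant.*

1. *For $S\le\epsilon^{-2}$, the memory needed to solve $\mathcal C(S)$ with $\tilde O(\epsilon^{-2})$ transitions is $\tilde\Theta(\min\{S^2,\epsilon^{-2}\})$ bits. This holds for regular problems, and also for realizable constrained problems.*
2. *For realizable regular problems and $\epsilon\le S^{-c_1}$, where $c_1$ is an absolute constant, it is $\tilde\Theta(S)$ bits.*
3. *For the problems in part 1 with $S=\lceil1/\epsilon\rceil$, learners with $\tilde O(S)$ bits need $\tilde\Omega(\epsilon^{-3})$ transitions. Learners with $\tilde O(d)$ bits need $\tilde\Omega(\epsilon^{-4})$.*

By part 1, an efficient learner needs, up to logarithms, enough memory for the whole model or for all of its data.

Table 1: Transitions needed on $\mathcal C(S)$ when $\epsilon$ is a sufficiently small inverse power of $S$.

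| Learner | Bits | Regular, realizable | Regular | Constrained, realizable |
|---|---|---|---|---|
| Actor-only | $\tilde O(d)$ | $\tilde\Omega(S\epsilon^{-2})$ | $\tilde\Omega(S^2\epsilon^{-2})$ | $\tilde\Omega(S^2\epsilon^{-2})$ |
| With tabular critics | $\tilde O(S)$ | $\tilde O(\epsilon^{-2})$ | $\tilde\Omega(S\epsilon^{-2})$ | $\tilde\Omega(S\epsilon^{-2})$ |
| Model-based | $\tilde O(S^2)$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |

**Remark 2.** *Comparative analysis:* Unlike the bounds of Sun et al. (2019) and Tu & Recht (2019), (2) restricts neither what the learner observes nor how it updates. It applies to REINFORCE, perturbation methods, natural actor-critic, variance reduction and replay buffers, at whatever memory they use. It concerns optimality within the class, so it is distinct from the stationarity criterion of [AOA].

**Remark 3.** The separation persists at constant mixing time. Since $q\ge S^{-4/\tau}$, (2) with $D=2H$ gives $\tilde\Omega(S^{2-8/\tau}/(M\epsilon^2))$. At $\tau=16$, tabular critics already lose a factor $\tilde\Omega(\sqrt S)$ to Algorithm 1.

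## 7 Conclusions

Discarding the critic has an unavoidable cost in samples, and so does discarding the model. A critic suffices at high accuracy when the policy class contains an optimum and there is no constraint. If either condition fails, nearly quadratic memory can be necessary.

The lower bound is for trajectory data and does not cover simulators that can query arbitrary states. The full quadratic threshold requires $\epsilon\lesssim1/S$. Our algorithms take time exponential in $d$, and the additive term in Theorem 2 is also exponential in $d$. We leave open whether finding a stationary point has a similar memory threshold.

# A Appendix

**Standard facts:** We use the inequality of Freedman (1975) in the following form. If martingale differences satisfy $|X_i|\le a$ and their conditional variances sum to at most $V$, then
$$\Pr\Big(\big|\textstyle\sum_iX_i\big|>\sqrt{2V\Lambda}+a\Lambda\Big)\le2e^{-\Lambda}.\tag{3}$$

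By Assumption 1, any two rows of $P_\pi^k$ are within $2^{-\lfloor k/\tau\rfloor}$ in total variation. Hence the state law after at least $L-1$ steps is within $\xi$ of $d_\pi$. Also, the bias $h_\pi=\sum_{k\ge0}(P_\pi^kr_\pi-J(\pi))$ has span at most $2\tau$.

With $Q_p=r+Ph_p$, averaging the Poisson equation under $x_{p'}$ gives
$$J(p')-J(p)=\sum_sd_{p'}(s)\,(p'-p)_{\kappa(s)}\,\big(Q_p(s,+1)-Q_p(s,-1)\big).$$
Consequently
$$|J(p')-J(p)|\le3\tau\|p'-p\|_\infty,\tag{4}$$
and the same holds for $G$.

Let $(\mathcal TV)(s)=\max_a(r+PV)(s,a)$. The MDP is unichain, so the equation $\mathcal Th^*=h^*+J^*$ has a solution, where $J^*$ is the optimal average reward (Puterman, 1994, Section 8.4). Up to a constant, $h^*$ is the bias of its greedy policy. We may therefore take $0\le h^*\le2\tau$.

## A.1 Finite Time Analysis

For each batch and each pair $(s,a)$, draw in advance an independent sequence of next states from $P(\cdot|s,a)$. Successive visits use successive entries. We define $\hat P$ from the first $N(s)$ entries, whether or not they are all used. Given $\mu$, these samples are independent. On the event of Lemma 2, they are exactly the samples that the algorithm sees.

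**Proof of Lemma 1:** Split the last $\ell$ times into their $L$ residue classes modulo $L$. Given the history through $(s_{t-L},a_{t-L})$, the mean of $f(s_t,a_t)$ is within $B\xi$ of $F$, and its variance is at most $B(F+B\xi)$. Apply (3) to the $\ell/L$ centered terms of each class, take a union bound, and average over the classes. $\square$

**Proof of Lemma 2:** Apply Lemma 1 to the indicators of states and of state-action pairs. In every case $F\ge\rho_{\min}/2$, $\xi\le F/100$ and $z\le\rho_{\min}/c_0$, so the error is at most $F/2$. There are $O(S(L+R))$ applications, and the choice of $\Lambda$ covers the union bound.

It follows that $\rho/2\le\mu\le2\rho$. Each pair $(s,a)$ is also visited at least $4m\rho(s)\ge2m\mu(s)\ge N(s)$ times in each batch, since $m\mu(s)\ge1$. $\square$

**Proof of Lemma 3:** Put $\mu_k=\mu\hat P_{1,p}\cdots\hat P_{k,p}$ and $\bar\mu_k=\mu P_p^k$. Assumption 2 gives $\bar\mu_k\le2C\rho$. Let $E_k$ be the event that $|\mu_i-\bar\mu_i|\le\rho/L$ entrywise for all $i\le k$. The event $E_0$ always holds.

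Fix $j\le L$ and $\varphi:\mathcal S\to[0,1]$, and put $\varphi_k=P_p^{j-k}\varphi$. Telescoping gives
$$(\mu_j-\bar\mu_j)\varphi=\sum_{k=1}^j\sum_{s,a}\sum_{i=1}^{N(s)}\frac{\mu_{k-1}(s)\pi_p(a|s)}{N(s)}\big(\varphi_k(s'_{k,s,a,i})-P\varphi_k(s,a)\big).$$
Multiply the terms of batch $k$ by $\mathbf 1_{E_{k-1}}$. They remain martingale differences. On $E_{k-1}$ we have $\mu_{k-1}\le3C\rho$, and $N(s)\ge m\rho(s)/2$. Each term is therefore bounded by $6C/m$, and the conditional variances sum to at most
$$\frac{6C}m\sum_{k=1}^j\sum_{s,a}\Big(\bar\mu_{k-1}(s)+\frac{\rho(s)}L\Big)\pi_p(a|s)\operatorname{Var}_{P(\cdot|s,a)}(\varphi_k).$$

We bound the two parts separately. For the $\bar\mu$ part we use a total-variance argument, as in Azar et al. (2013). By Jensen's inequality, it is at most
$$\sum_k\big(\bar\mu_k\varphi_k^2-\bar\mu_{k-1}\varphi_{k-1}^2\big)\le\bar\mu_j\varphi\le\min\{1,2C\rho\varphi\}.$$
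The $\rho$ part is at most $L^{-1}\sum_k\rho P_p^{j-k+1}\varphi\le\min\{1,C\rho\varphi\}$. Thus (3) applies with $V=(6C/m)\min\{2,3C\rho\varphi\}$.

First take $\varphi=\mathbf 1_s$, for every $s$ and every $j\le L$. The bound in (3) is at most
$$6C\sqrt{\rho(s)\Lambda/m}+6C\Lambda/m\le\rho(s)/L.$$
When these $LS$ bounds hold, $E_{j-1}$ implies $E_j$. By induction, all the inserted indicators equal one. One further application of (3), with $j=L$ and $\varphi=f$, proves the lemma. $\square$

**Proof of Theorem 1:** The grid has at most $(14\tau/\epsilon)^d$ points. Apply Lemma 3 to $r_p$ and $g_p$ at each of them, and use $|\mu P_p^Lr_p-J(p)|\le\xi$ and its analogue for $g$. Together with Lemma 2, this shows that all estimates are within $\epsilon/4$ with probability at least $1-\delta$.

Let $p^\circ$ be a best feasible actor. By (4), its nearest grid point has $\hat G\le\nu+\epsilon/2$ and $\hat J\ge J(p^\circ)-\epsilon/2$. The output therefore has $G\le\nu+3\epsilon/4$ and $J\ge J(p^\circ)-3\epsilon/4$.

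The run has length $O(Lm)$. The kernels can be stored either as $2LS^2$ counts or as a list of the observed transitions. $\square$

**Proof of Theorem 2:** We work on the event of Lemma 2. The choice of $\Lambda$ makes the remaining failure probabilities below sum to at most $\delta/2$.

*Step 1: the critic.* We have $0\le V_k\le2R$. Hoeffding's inequality and the choice of $m_1$ bound each sampling error by $\eta/2$. Including rounding, $\|V_{k+1}-\mathcal TV_k\|_\infty\le\eta$.

Since $h^*-2\tau\le0\le h^*$, monotonicity gives $|\mathcal T^k0-kJ^*|\le2\tau$. Nonexpansiveness of $\mathcal T$ then gives
$$|V_k-kJ^*|\le2\tau+k\eta.$$
Hence $h$ has span at most $8\tau$. Put $A=r+Ph-h$. For every $(s,a)$,
$$A(s,a)\le\frac1R\sum_{k<R}\big(V_{k+1}(s)-V_k(s)+\eta\big)=\frac{V_R(s)}R+\eta\le J^*+3\eta.\tag{5}$$

*Step 2: the table.* Shift $h$ so that $0\le h\le8\tau$. For any actor, stationarity gives $x_p(Ph-h)=0$, and so $x_pA=J(p)$. By (5), $Ph-h\le2$. Therefore
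$$\sum_{s,a}x_p(s,a)\operatorname{Var}_{P(\cdot|s,a)}(h)=x_p\big(h^2-(Ph)^2\big)\le16\tau\,x_p(h-Ph)^+=16\tau\,x_p(Ph-h)^+\le32\tau.$$

Assumption 2 implies $d_p\le C\rho$, so $x_p(s,a)/N(s)\le2C/m_2$. Apply (3) to $x_p(\hat A-A)$ with $V=64C\tau/m_2$ and $a=16C\tau/m_2$. Apply Hoeffding's inequality to each entry of $\hat A$. We obtain
$$|x_p\hat A-J(p)|\le\epsilon/10\quad\text{for all }p\in\{0,1\}^d,\qquad\|\hat A-A\|_\infty\le\eta.$$

*Step 3: selection.* By (5), the function $f=J^*+4\eta-\hat A$ takes values in $[0,10\tau]$. Put $\Delta_p=J^*-J(p)\ge0$, so that $|x_pf-\Delta_p-4\eta|\le\epsilon/10$.

Apply Lemma 1 with $B=10\tau$. Since $\epsilon\le\eta$,
$$B\xi\le\epsilon/20,\qquad F+B\xi\le\Delta_p+5\eta,\qquad z\le\epsilon^2/(4000\eta).$$
Using $\sqrt{2z\Delta_p}\le\Delta_p/4+2z$, the observed average $\bar f_p$ satisfies
$$|\bar f_p-\Delta_p-4\eta|\le\Delta_p/4+\epsilon/4.$$
The algorithm minimizes $\bar f_p$, and realizability provides a candidate with $\Delta_p=0$. The output therefore has $\tfrac34\Delta_p\le\epsilon/2$.

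*Step 4: resources.* The run has length $O(Rm_1+m_2+2^d(L+\ell))$, which has the stated form. The algorithm keeps a constant number of actors and of tables with $O(S)$ integer entries, each entry having $\tilde O(d)$ bits. The scores in its last step are represented by visit counts. $\square$

## A.2 Memory Lower Bounds

**Proof of Lemma 4:** The state count follows from the list of layers. Coupling the restarts gives Assumption 1, because $(1-1/\tau)^\tau\le1/2$.

The layer and mask together form a Markov chain that does not depend on the actions. In its stationary law, each nonterminal layer has mass at least $q/\tau$, the terminal layer has mass $q$, and masks are uniform.

Under the uniform policy, consider the sign given the layer and mask.

- Up to and including the bridge, it is either uniform or has only one retained value.
- After the bridge and up to the gate, its mean is at most $\beta\le1/2$ in absolute value.
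- In the terminal layer, each sign consequently has probability at least $1/8$.

Thus every retained sign has conditional probability at least $1/8$, which gives $\rho_{\min}$. The laws $\rho P_p^k$ and $\rho$ have the same layer and mask marginal, so $\rho P_p^k\le8\rho$.

Under an actor, the actions $a=(a_1,\dots,a_D)$ are independent of $(u,y)$, and the sign at the gate is $y\chi_a(u)$. Given $a$, its mean is
$$\beta\,\mathbb E_u[\chi_v(u)\chi_a(u)]=\beta\,\mathbf 1\{a=v\}.$$
This proves (1).

The actor that plays $v$ and then $+1$ has $J=G=\nu$. Since $g=r$, no feasible policy does better. Any actor with $p_d=0$ has $G=0\le\nu-q/2$.

If $D=H$, the gate directly follows the bridge. Under any policy, its sign is then $+1$ with probability at most $(1+\beta)/2$. So the same actor is optimal without the constraint. $\square$

**Proof of Lemma 5:** We may assume $T\le K/\beta^2$, since otherwise the conclusion holds. Then $KT\le e^{2\Gamma}$. Note also that $\Gamma\ge3$.

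*Step 1: fixing the masks.* Let $k=\lceil24\Gamma\rceil$. Divide the stream into $b=\lceil2T/(kK)\rceil$ blocks of at most $kK/2$ samples. By Chernoff's bound, a given mask occurs more than $k$ times in a given block with probability at most $e^{-k/6}$. The probability that this happens anywhere is at most $KTe^{-k/6}\le e^{-2\Gamma}<0.01$.

The masks are independent of $v$. We can therefore fix a mask sequence in which this never happens and for which the success probability is at least $0.49$.

*Step 2: a Gaussian representation.* For a standard normal $Z$, choose $\gamma>0$ with $\mathbb E\operatorname{sign}(\gamma+Z)=\beta$. This expectation is concave for $\gamma\ge0$ and exceeds $1/2$ at $\gamma=1$, so $\gamma\le2\beta$.

For each block, draw independent variables $X_{u,j}\sim N(\gamma\chi_v(u),1)$ for all masks $u$ and all $j\le k$. Label the $j$th occurrence of $u$ with $\operatorname{sign}X_{u,j}$. This reproduces the law of the labels exactly. Define
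$$Y_w=(kK)^{-1/2}\sum_{u,j}\chi_w(u)X_{u,j},\qquad w\in\{\pm1\}^D.$$
The parities are orthogonal, so $Y\sim N(\lambda e_v,I_K)$ with $\lambda=\gamma\sqrt{kK}$. The component of $X$ orthogonal to these $K$ directions is independent of $(Y,v)$.

Each block is therefore a randomized map from the old memory word and $Y$ to the new word. This map does not depend on $v$.

*Step 3: truncation.* Put $t=4\sqrt\Gamma$, so that $\lambda t\le40\beta\sqrt K\,\Gamma\le1/10$. Let $I=[\lambda/2-t,\lambda/2+t]$. Define $\psi(y)=e^{\lambda(y-\lambda/2)}$ on $I$ and $\psi(y)=1$ elsewhere.

The laws $N(0,1)$ and $N(\lambda,1)$ give $I$ the same mass. Hence $\psi$ is a probability density relative to $N(0,1)$. It satisfies $|\psi-1|\le2\lambda t\le1/5$. The law it defines is within total variation
$$\Pr(|Z|>3\sqrt\Gamma)\le2e^{-4.5\Gamma}$$
of $N(\lambda,1)$.

Let $\mathbb P_v$ be the experiment in which $Y_v$ has this modified law in every block. Since $2be^{-4.5\Gamma}<0.01$, the average success probability under $\mathbb P_v$ is at least $0.48$. Let $\mathbb P_0$ be the experiment with $Y\sim N(0,I_K)$ in every block.

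*Step 4: information per block.* This step follows the hide-and-seek argument of Shamir (2014). Fix a block and its incoming word. Let $W$ be the outgoing word, with laws $Q_0$ and $Q_v$ in the two experiments. Then
$$\zeta:=Q_v(W)/Q_0(W)=\mathbb E_0[\psi(Y_v)\mid W]\in[4/5,6/5],\qquad\mathbb E_0\zeta=1.$$
It follows that
$$\mathrm{KL}(Q_0\|Q_v)=\mathbb E_0[\zeta-1-\ln\zeta]\le\mathbb E_0(\zeta-1)^2\le8\lambda^2t^2\,I_0(Y_v;W),$$
where $I_0$ denotes mutual information under $\mathbb P_0$. The last step is Pinsker's inequality for the law of $Y_v$ given $W$.

The coordinates of $Y$ are independent under $\mathbb P_0$, so
$$\sum_vI_0(Y_v;W)\le I_0(Y;W)\le M.$$
By the chain rule, the divergence from $\mathbb P_0$ to $\mathbb P_v$ of the sequence of words, averaged over $v$, is at most $8b\lambda^2t^2M/K$.

Under $\mathbb P_0$, the probability of outputting $v$ averages to at most $1/K$. Pinsker's and Jensen's inequalities give
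$$0.48\le\frac1K+\sqrt{4b\lambda^2t^2M/K}.$$
Thus $b\ge K/(25\lambda^2t^2M)\ge4$. Finally,
$$T\ge\frac{(b-1)kK}2\ge\frac{bkK}4\ge\frac K{100\gamma^2t^2M}\ge\frac K{6400\beta^2\Gamma M}.\qquad\square$$

**Proof of Theorem 3:** We first check the hypothesis of Lemma 5. Put $\beta'=\beta2^H\le5c/H$. Since $K\le4^H$,
$$\beta\sqrt K\,\Gamma\le\beta'\big(3H\ln2+\ln(1/\beta')\big)\le1/400$$
when $c$ is small enough. Also, $\beta\ge\epsilon$ and $K\le\epsilon^{-2}$, so $\Gamma\le3\ln(1/\epsilon)$.

In both problems the target value is $q(1+\beta)/2$, and $\epsilon=q\beta/5$. By (1), every $\epsilon$-solution has $\prod_tp_t(v_t)\ge3/5$. Choosing the more likely action in each layer therefore recovers $v$.

Draw $v$ uniformly. The restart times are independent of $v$ and are unaffected by the learner. The number $T$ of bridge crossings is determined by them, and $\mathbb ET\le1+n/\tau$. By Markov's inequality, the learner succeeds and $T\le6(1+n/\tau)$ with probability at least $2/3-1/6=1/2$. Fix restart times that satisfy this bound on $T$ and give conditional success probability at least $1/2$.

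We now build a streaming algorithm for Lemma 5. Call the stretch between consecutive restarts an episode. For each episode that crosses the bridge, the algorithm reads one pair $(u,y)$. It simulates the entire episode in that one update, using $u'$ at the start and $(u'',y)$ at the bridge. It simulates all other episodes with its own randomness.

This reproduces the interaction exactly, because the law of $(u,y)$ does not depend on the actions. Between pairs, the algorithm stores only the learner's word and the current state, which take $M'$ bits. It needs no clock, since the restart times are fixed. Lemma 5 gives
$$6\Big(1+\frac n\tau\Big)\ge\frac K{6400M'\beta^2\Gamma}.$$

Since $M'\le K$ and $\beta\sqrt K\,\Gamma\le1/400$, the right side is at least $25K\Gamma\ge12$. So $n/\tau$ is at least one twelfth of it. Substituting $\beta=5\epsilon/q$ and $\Gamma\le3\ln(1/\epsilon)$ proves (2). $\square$

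**Proof of Corollary 1:** The upper bounds follow from Theorems 1 and 2. For part 2, note that $2^d\le S^2$, so $n_0$ is polynomial in $S$.

For the lower bounds, take the largest $H$ with $8H2^H\le\min\{S,c/\epsilon\}$, and set $\tau=D+2$. Then $q\ge1/4$, and the condition on $\epsilon$ in Theorem 3 holds. Moreover,
$$d\le\tau\le2\log_2S,\qquad 8\tau2^H/q\le80S.$$
The family therefore lies in $\mathcal C(S)$.

With $D=2H$ we have $2^D=\tilde\Omega(\min\{S^2,\epsilon^{-2}\})$. Either $M'>2^D$ or (2) applies, which proves parts 1 and 3. With $D=H$ and $\epsilon\le1/S$, the regular problem is realizable and $2^D=\tilde\Omega(S)$. This proves part 2. $\square$
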